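\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\mathbf{Var}\,}
\newcommand{\Cov}{\mathbf{Cov}}
\newcommand{\R}{\mathbb{R}}

\title{A short proof of the reduction principle for functionals of Gaussian vector random fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the reduction principle of Olenko and Omari for long-range dependent functionals of Gaussian vector fields whose components are independent and have regularly varying covariances. The proof rests on Parseval's identity and one application of Fatou's lemma. The original statement allows equality in a condition on the decay exponents, and an example shows that it can fail there. We cover this case under an extra condition, which is automatic when the inequality is strict and is necessary for a common limit distribution to exist.
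\end{abstract}

\section{Introduction}\label{sec1}

Many statistics of spatial data, such as volumes of excursion sets, are integrals of a non-linear function of a Gaussian field over a growing window. Their asymptotic behaviour depends on the decay of the covariance of the integrand. When this covariance is integrable, all terms of the Hermite expansion typically contribute to the limit. When it is not, which is the case of long-range dependence, one can often discard all terms except those of the lowest order, the Hermite rank. Results of this kind are called reduction principles.

For Gaussian sequences and lattice fields, they go back to \citealt{taqqu} and \citealt{dm}. Gaussian vectors were considered by \citealt{arcones}, and vector fields on $\R^d$ whose components have the same type of dependence by \citealt{lo}. The principle for components with different decay exponents and different slowly varying factors is the main result, Theorem~2, of \citealt{oo}. Later, \citealt{oo2} admitted weakly dependent components and showed that terms above the Hermite rank can then enter the limit. Several Hermite orders also survive in the recent theorem of \citealt{drz} for sequences with values in a Hilbert space.

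The usual proof has two halves: a lower bound for the variance of the leading terms and an upper bound for the variance of the remainder. In \citealt{oo} the first half uses the distribution of distances in the window and a theorem on integrals of slowly varying functions. The second uses two lemmas on products of covariances, a cut of the integral at a point that moves with the window, and three estimates from \citealt{lo}. Lighter arguments are known for scalar fields. Proposition~4 of \citealt{mn} treats even Hermite ranks by iterating the Cauchy--Schwarz inequality. It assumes that a power of the covariance is integrable and that the leading variance grows faster than the volume. For non-negative covariances see Section~3.3.1 of \citealt{lmnp} and the references there. These scalar arguments are the closest to ours.

The purpose of this paper is to prove the vector theorem without estimating either variance. We show that the variance of the leading terms, minus $q$ times the total variance, is eventually positive for every $q\in(0,1)$. This difference is the integral of a single function whose negative part is integrable and whose positive part is not, so its sign follows from Fatou's lemma. No integral is cut and nothing is iterated. The only property of a slowly varying function $L$ that is needed is $L(z)=z^{o(1)}$.

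The ingredients are classical, and the simplification lies in how they are combined. The bound \eqref{tail} on higher Hermite terms is the diagonal case of Lemma~1 in \citealt{arcones}. The substitution in \eqref{fatou} gives the covariogram formula used, for example, in \citealt{mn}. The underlying idea, that equivalent functions have equivalent divergent integrals, is that of the Stolz--Ces\`aro theorem.

One case of the original statement has to be corrected. Theorem~2 of \citealt{oo} imposes a non-strict inequality on the exponents, whereas its proof relies on a lemma that requires the strict one. We show that the statement is false in general when equality holds. Our Theorem~\ref{main} covers the whole strict case, and it covers the case of equality under the extra condition \eqref{star}. By Theorem~\ref{converse}, there is no common limit distribution if \eqref{star} fails. Thus we recover every instance in which the original conclusion is true and not vacuous.

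Section~\ref{sec2} fixes the notation. The assumptions and the one lemma that we need are in Section~\ref{sec3}, and the reduction principle is proved in Section~\ref{sec4}. Section~\ref{sec5}, which is not used in that proof, contains the counterexample, the converse theorem and two applications.

\section{Preliminaries}\label{sec2}

This section recalls the standard facts about Hermite expansions. We write $\|\cdot\|$ for the Euclidean norm and $\chi(\cdot)$ for an indicator. The set $\Delta\subset\R^d$ is bounded and convex and has the origin as an interior point, and $\Delta(r)=\{ru:u\in\Delta\}$. If $Z$ is a centred random variable with positive variance, then $\widehat Z=Z/\sqrt{\Var Z}$.

Let $H_k$ be the Hermite polynomials with leading coefficient one. If $\xi$ and $\xi'$ are jointly Gaussian standard normal variables with correlation $\rho$, then
\begin{equation}\label{mehler}
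\E H_k(\xi)H_l(\xi')=\chi(k=l)\,k!\,\rho^k,
\end{equation}
see Proposition~2.2.1 in \citealt{np}. For a vector $v=(k_1,\dots,k_m)$ of non-negative integers put
\[
v!=k_1!\cdots k_m!,\qquad e_v(\omega)=\prod_{j=1}^m H_{k_j}(\omega_j),\quad \omega\in\R^m,
\]
and let $N_l$ be the set of all $v$ with $k_1+\dots+k_m=l$. The functions $e_v$ form an orthogonal basis of $L_2(\R^m,\phi)$, where $\phi$ is the standard Gaussian measure. Hence every $G\in L_2(\R^m,\phi)$ satisfies
\[
G=\sum_v\frac{C_v}{v!}\,e_v,\qquad C_v=\int G\,e_v\,d\phi,\qquad \sum_v\frac{C_v^2}{v!}=\int G^2\,d\phi .
\]
Throughout the paper $G$ is a non-zero element of $L_2(\R^m,\phi)$ and is centred, that is, $C_0=0$.

\begin{definition}
The Hermite rank of $G$ is the least $\kappa\ge1$ for which $N_\kappa$ contains an index $v$ with $C_v\ne0$.
\end{definition}

\section{Assumptions and auxiliary results}\label{sec3}

Here we state the hypotheses and prove a lemma that compares a functional with a part of its Hermite expansion.

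\begin{assumption}\label{a1}
The field $\bm\eta(x)=[\eta_1(x),\dots,\eta_m(x)]'$, $x\in\R^d$, is measurable, mean square continuous, centred and Gaussian. Its components are independent, and $\E\eta_j(x)\eta_j(y)=B_j(\|x-y\|)$, where
\[
B_j(0)=1,\qquad B_j(z)=z^{-\alpha_j}L_j(z),\quad z>0,
\]
with $\alpha_j>0$ and $L_j$ slowly varying at infinity.
\end{assumption}

For $v=(k_1,\dots,k_m)$ put
\[
B^v(z)=\prod_{j=1}^mB_j^{k_j}(z),\qquad \gamma(v)=\sum_{j=1}^m\alpha_jk_j,\qquad \alpha_*=\min_{1\le j\le m}\alpha_j .
\]
A slowly varying function $L$ is positive for large $z$ and satisfies $\log L(z)/\log z\to0$, see Proposition~1.3.6 in \citealt{bgt}. Therefore, as $z\to\infty$,
\begin{equation}\label{power}
B^v(z)=z^{-\gamma(v)+o(1)},\qquad b(z):=\max_{1\le j\le m}|B_j(z)|=z^{-\alpha_*+o(1)}.
\end{equation}

\begin{assumption}\label{a2}
The function $G$ has Hermite rank $\kappa$, and there is $v_0\in N_\kappa$ with $C_{v_0}\ne0$ such that
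\[
\gamma(v_0)\le(\kappa+1)\alpha_*\qquad\text{and}\qquad\gamma(v_0)<d .
\]
\end{assumption}

\begin{remark}
In \citealt{oo} these two inequalities are written without a quantifier on the index. We ask for them at just one index that occurs in the expansion of $G$. This is weaker than asking for them on all of $N_\kappa$, or at all $v\in N_\kappa$ with $C_v\neq 0$. The centring $C_0=0$ is implicit in that paper, where the functional is decomposed into terms of order at least $\kappa$.
\end{remark}

For a set $S$ of indices let $G_S=\sum_{v\in S}C_ve_v/v!$ and
\[
K_r^S=\int_{\Delta(r)}G_S(\bm\eta(x))\,dx,\qquad R_S(z)=\sum_{v\in S}\frac{C_v^2}{v!}\,B^v(z).
\]
We write $K_r$ and $R$ when $S$ consists of all indices, and $K_{r,l}$ and $R_l$ when $S=N_l$. Since $|B_j|\le1$, every $R_S$ is bounded by $\int G^2d\phi$.

By \eqref{mehler} and independence, $\E\, e_v(\bm\eta(x))e_w(\bm\eta(y))=\chi(v=w)\,v!\,B^v(\|x-y\|)$. Summing over the indices and integrating gives
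\begin{equation}\label{cov}
\Cov(K_r,K_r^S)=\Var K_r^S=\int_{\Delta(r)}\int_{\Delta(r)}R_S(\|x-y\|)\,dy\,dx .
\end{equation}
In particular, $K_r-K_r^S$ is orthogonal to $K_r^S$, so that $\Var K_r^S\le\Var K_r$.

\begin{lemma}\label{lem}
Let Assumption~\ref{a1} hold. Suppose that $z^dR_S(z)\to+\infty$ and $R(z)/R_S(z)\to1$ as $z\to\infty$. Then $K_r$ and $K_r^S$ have positive variances for large $r$, and $\E(\widehat K_r-\widehat K_r^S)^2\to0$ as $r\to\infty$.
\end{lemma}

\begin{proof}
Fix $q\in(0,1)$ and put $h(t)=R_S(\|t\|)-qR(\|t\|)$, $t\in\R^d$. This function is bounded, and $\|t\|^dh(t)\to+\infty$ as $\|t\|\to\infty$. So its negative part $h^-$ is integrable, while $\int_{\R^d}h(t)\,dt=+\infty$. The substitution $x=ru$, $y=ru+t$ in \eqref{cov} gives
\begin{equation}\label{fatou}
\frac{\Var K_r^S-q\,\Var K_r}{r^d}=\int_\Delta\int_{\R^d}h(t)\,\chi(u+t/r\in\Delta)\,dt\,du .
\end{equation}
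The integrand is at least $-h^-(t)$. As $r\to\infty$, it tends to $h(t)$ for every interior point $u$ of $\Delta$, hence almost everywhere. By Fatou's lemma, \eqref{fatou} tends to $+\infty$. Thus, for large $r$,
\[
q\,\Var K_r<\Var K_r^S\le\Var K_r .
\]
Both variances are therefore positive, and their ratio tends to one because $q$ is arbitrary. Finally, by \eqref{cov},
\[
\E(\widehat K_r-\widehat K_r^S)^2=2-2\sqrt{\Var K_r^S/\Var K_r}\to0 .\qedhere
\]
\end{proof}

\section{Main result}\label{sec4}

We now prove the reduction principle, which compares
\[
K_r=\int_{\Delta(r)}G(\bm\eta(x))\,dx\qquad\text{with}\qquad K_{r,\kappa}=\sum_{v\in N_\kappa}\frac{C_v}{v!}\int_{\Delta(r)}e_v(\bm\eta(x))\,dx .
\]

\begin{theorem}\label{main}
Let Assumptions~\ref{a1} and~\ref{a2} hold. If $\gamma(v_0)=(\kappa+1)\alpha_*$, assume also that
\begin{equation}\label{star}
R_{\kappa+1}(z)=o(R_\kappa(z)),\qquad z\to\infty .
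\end{equation}
Then
\[
\E\left(\frac{K_r}{\sqrt{\Var K_r}}-\frac{K_{r,\kappa}}{\sqrt{\Var K_{r,\kappa}}}\right)^2\to0,\qquad r\to\infty .
\]
Consequently, if either of these two normalised variables converges in distribution, then both converge to the same limit.
\end{theorem}

\begin{proof}
For large $z$ all terms of $R_\kappa(z)$ are non-negative, so \eqref{power} gives
\begin{equation}\label{lead}
R_\kappa(z)\ge\frac{C_{v_0}^2}{v_0!}\,B^{v_0}(z)=z^{-\gamma(v_0)+o(1)} .
\end{equation}
As $\gamma(v_0)<d$, it follows that $z^dR_\kappa(z)\to+\infty$. If $v\in N_l$ and $l\ge n$, then $|B^v|\le b^n$. Hence, by Parseval's identity,
\begin{equation}\label{tail}
\sum_{l\ge n}|R_l(z)|\le b^n(z)\int G^2\,d\phi=z^{-n\alpha_*+o(1)},
\end{equation}
which is $o(R_\kappa(z))$ whenever $n\alpha_*>\gamma(v_0)$. If $\gamma(v_0)<(\kappa+1)\alpha_*$, take $n=\kappa+1$. Otherwise take $n=\kappa+2$ and use \eqref{star}. In both cases $R(z)/R_\kappa(z)\to1$, and Lemma~\ref{lem} with $S=N_\kappa$ gives the first assertion. The second follows from Slutsky's theorem.
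\end{proof}

\begin{remark}
By \eqref{lead} and \eqref{tail}, condition \eqref{star} is automatic if $\gamma(v_0)<(\kappa+1)\alpha_*$. It also holds whenever $G$ is even or odd, since then $R_{\kappa+1}=0$.
\end{remark}

\section{Examples and applications}\label{sec5}

This section first shows that \eqref{star} can be neither dropped nor weakened. It then applies the above argument to dominant terms and to Fisher--Snedecor fields.

We write $\|Z\|_p=(\E|Z|^p)^{1/p}$. The letters $c$ and $C$ denote positive constants that do not depend on $r$, and $f\asymp g$ means that $cg\le f\le Cg$ for large $r$. We use the hypercontractive inequality, see Theorem~5.10 and Remark~5.11 in \citealt{janson}. It says that if $Z$ is a mean square limit of polynomials of degree at most $n$ in jointly Gaussian variables, then
\begin{equation}\label{hyper}
\|Z\|_p\le(p-1)^{n/2}\|Z\|_2,\qquad p\ge2 .
\end{equation}

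The function $G$ in the next example comes from Example~1 of \citealt{oo2}, where one of the components is weakly dependent. Here both are strongly dependent, and all hypotheses of Theorem~2 in \citealt{oo} hold.

\begin{example}\label{ex}
Let $m=2$, $0<\alpha<d/2$, and take the Cauchy covariances and the function
\[
B_1(z)=(1+z^2)^{-\alpha/2},\qquad B_2(z)=(1+z^2)^{-\alpha},\qquad G(\omega)=H_2(\omega_1)+\omega_2 .
\]
Then $\kappa=1$, $\alpha_*=\alpha$, and $\gamma(v)\le2\alpha_*<d$ for every $v\in N_1$. Since $K_{r,1}=\int_{\Delta(r)}\eta_2(x)\,dx$, the variable $\widehat K_{r,1}$ is standard normal for all $r$.

On the other hand, $R(z)=3B_1^2(z)\le3z^{-2\alpha}$, so $\Var K_r\le Cr^{2d-2\alpha}$. The independent Gaussian summand does not contribute to the third moment of $K_r$. Hence Wick's formula gives, for $r\ge1$,
\[
\E K_r^3=8\int_{\Delta(r)^3}B_1(\|x_1-x_2\|)B_1(\|x_2-x_3\|)B_1(\|x_3-x_1\|)\,dx_1dx_2dx_3\ge c\,r^{3d-3\alpha}.
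\]
So the third moments of $\widehat K_r$ stay away from zero, while its fourth moments are bounded by \eqref{hyper}. Therefore $\widehat K_r$ does not converge to the standard normal law.
\end{example}

In this example $R_2=2R_1$. The next result shows that every failure of \eqref{star} excludes a common limit.

\begin{theorem}\label{converse}
Let Assumptions~\ref{a1} and~\ref{a2} hold. If $\widehat K_r$ and $\widehat K_{r,\kappa}$ converge in distribution to the same limit as $r\to\infty$, then \eqref{star} holds.
\end{theorem}

\begin{proof}
Let $X$ be the common limit, $S=N_\kappa\cup N_{\kappa+1}$ and $Y_r=\widehat K_r^S$. We have $R_S\ge R_\kappa$ for large $z$. So Lemma~\ref{lem} applies to $S$, by \eqref{lead} and by \eqref{tail} with $n=\kappa+2$, and $Y_r$ converges in distribution to $X$. By \eqref{hyper}, each absolute moment of $Y_r$ and of $\widehat K_{r,\kappa}$ is bounded in $r$. These moments therefore converge, and
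\begin{equation}\label{mom}
\lim_{r\to\infty}\|Y_r\|_p=\|X\|_p=\lim_{r\to\infty}\|\widehat K_{r,\kappa}\|_p\le(p-1)^{\kappa/2},\qquad p\ge2 .
\end{equation}
We show that such growth in $p$ leaves no room for terms of order $\kappa+1$.

Let $f$ be bounded, measurable and regularly varying at infinity with index $-\beta\in(-d,0)$, and fix $\theta\in(\beta,d)$. By Potter's bounds (Theorem~1.5.6 in \citealt{bgt}), there is $A$ such that $c\le f(z)/f(r)\le C(r/z)^\theta$ for $r\ge A$ and $A\le z\le r\,\mathrm{diam}\,\Delta$. Integrating these inequalities, we obtain
\begin{equation}\label{rv}
\int_{\Delta(r)}f(\|x-y\|)\,dy\asymp r^df(r)\qquad\text{uniformly in }x\in\Delta(r),
\end{equation}
because the region $\|x-y\|<A$ contributes $O(1)$ and $r^df(r)\to\infty$.

Let $J=\{j:\alpha_j<d\}$. Estimate \eqref{rv} applies to $B_j$ for $j\in J$. It also applies to $R_S$, which is a finite sum of regularly varying functions whose largest index lies in $[-\gamma(v_0),0)$. For $j\in J$ let $\xi_j$ be the integral $\int_{\Delta(r)}\eta_j(x)\,dx$ divided by its standard deviation. Then $\xi=(\xi_j)_{j\in J}$ is a standard Gaussian vector, and \eqref{rv} gives
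\begin{equation}\label{rho}
\rho_j(x):=\E\,\eta_j(x)\xi_j\asymp\sqrt{B_j(r)}\quad\text{uniformly on }\Delta(r),\qquad \Var K_r^S\asymp r^{2d}R_S(r).
\end{equation}

Let $S_J$ consist of the indices in $S$ with $k_j=0$ for all $j\notin J$. By \eqref{mehler} and the generating function of the Hermite polynomials, $\E H_k(\eta_j(x))e^{s_j\xi_j-s_j^2/2}=(s_j\rho_j(x))^k$. Hence, for $s\in\R^J$,
\[
Q_r(s):=\E\,Y_r\,e^{\langle s,\xi\rangle-\|s\|^2/2}=\sum_{v\in S_J}a_v(r)\prod_{j\in J}s_j^{k_j},
\]
where
\[
a_v(r)=\frac{C_v}{v!\sqrt{\Var K_r^S}}\int_{\Delta(r)}\prod_{j\in J}\rho_j^{k_j}(x)\,dx .
\]
By \eqref{rho}, $a_v^2(r)\asymp C_v^2B^v(r)/R_S(r)$. In particular, the coefficients $a_v(r)$ are bounded for large $r$.

H\"older's inequality with $p=1+\|s\|^2$ gives
\[
|Q_r(s)|\le\|Y_r\|_p\,e^{\|s\|^2/(2(p-1))}=\sqrt e\,\|Y_r\|_p,\qquad s\neq0 .
\]
By \eqref{mom}, every limit point $Q$ of the polynomials $Q_r$, $r\to\infty$, satisfies $|Q(s)|\le\sqrt e\,\|s\|^\kappa$ for $\|s\|\ge1$, and so has degree at most $\kappa$. Thus $a_v(r)\to0$, that is, $C_v^2B^v=o(R_S)$, for all $v\in N_{\kappa+1}\cap S_J$. The same relation holds for the other $v\in N_{\kappa+1}$ by \eqref{power} and \eqref{lead}, since for them $\gamma(v)\ge d>\gamma(v_0)$. Summing over $N_{\kappa+1}$ gives $R_{\kappa+1}=o(R_\kappa+R_{\kappa+1})$, which is \eqref{star}.
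\end{proof}

If the terms to be kept are selected by their exponents and not by their order, no extra condition is needed. The following statement contains Theorem~3 of \citealt{oo2}.

\begin{corollary}
Let Assumption~\ref{a1} hold and $\gamma_*:=\min\{\gamma(v):C_v\ne0\}<d$. Put $S=\{v:\gamma(v)=\gamma_*\}$. Then $\E(\widehat K_r-\widehat K_r^S)^2\to0$ as $r\to\infty$.
\end{corollary}

\begin{proof}
The set $S$ is finite, so $R_S(z)=z^{-\gamma_*+o(1)}$ by \eqref{power}. Choose $n$ with $n\alpha_*>\gamma_*$. By \eqref{tail}, the terms of $R$ of order at least $n$ add up to $o(R_S)$. Each of the finitely many other non-zero terms of $R-R_S$ has $\gamma(v)>\gamma_*$ and is also $o(R_S)$. Now apply Lemma~\ref{lem}.
\end{proof}

\begin{example}
Let Assumption~\ref{a1} hold, $1\le n<m$ and $a>0$. The centred volume of the excursion set of the Fisher--Snedecor field above the level $a$ equals $K_r$ for $G=g-\int g\,d\phi$, where
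\[
g(\omega)=\chi\left(\frac{(\omega_1^2+\dots+\omega_n^2)/n}{(\omega_{n+1}^2+\dots+\omega_m^2)/(m-n)}>a\right).
\]
As $G$ is even, $C_v=0$ on $N_1$. If $v\in N_2$ has $k_j=2$, then $C_v$ is the covariance of $g(\omega)$ and $\omega_j^2$ under $\phi$. Given the other coordinates, $g$ is monotone in $\omega_j^2$, in a direction that depends only on $j$, and it is non-constant with positive probability. Hence $C_v\ne0$ and $\kappa=2$.

Choosing $j$ with $\alpha_j=\alpha_*$, we get an index $v_0$ with $\gamma(v_0)=2\alpha_*<3\alpha_*$. So Theorem~\ref{main} applies as soon as $\alpha_*<d/2$, whatever the other exponents are. This includes $d=2$ and the exponents $0.1$, $0.5$, $0.9$, for which the simulations in Section~6 of \citealt{oo} left the reduction in doubt.
\end{example}

\section{Conclusions}\label{sec6}

For Gaussian fields with independent components and regularly varying covariances, the reduction principle follows from a pointwise comparison of two covariance functions and Fatou's lemma. Under Assumption~\ref{a2}, the normalised functional and its normalised Hermite rank part have a common limit distribution if and only if one of them has a limit distribution and \eqref{star} holds. The argument uses the positivity of the leading covariance at large distances. It therefore says nothing about models in which this covariance keeps changing sign, as can happen under cyclic long-range dependence.

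\end{document}
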